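\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb R}
\def\P{\mathcal P}
\def\M{\mathcal M}
\def\A{\mathcal A}
\def\L{\mathcal L}
\def\H{\mathcal H}
\def\J{\mathcal J}
\def\E{\mathcal E}
\def\D{\mathcal D}
\def\G{\mathcal G}
\def\id{\mathrm{id}}
\def\dv{\operatorname{div}}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Finite-dimensional families invariant under regularized Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We ask which finite-dimensional families of probability measures on $\R^d$ contain all their Wasserstein barycenters regularized by a $\varphi$-entropy. The function $\varphi$ is analytic with power-like behaviour at zero. No symmetry, regularity or parametric form is assumed of the family. For $d\ge2$ we show that such a family exists only for the Boltzmann and Tsallis entropies, and that it then consists of $q$-Gaussian measures whose covariance matrices span a Jordan algebra. On the line there is exactly one further class of entropies, given by $\varphi(s)=Cs^q(1+as)^{3-q}$. It preserves an explicit family which is not of location-scale type.
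\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Invariant families for regularized barycenters}
Let $\P_2(\R^d)$ be the space of probability measures with finite second moment, equipped with the Wasserstein distance $W_2$. Given $\mu_1,\dots,\mu_n\in\P_2(\R^d)$, weights $\lambda_i\ge0$ with sum one, and $\gamma>0$, the \emph{regularized barycenter} is the solution of
\begin{equation}\label{eq:bar}
\min_{\mu\in\P_2(\R^d)}\ \sum_{i=1}^n\frac{\lambda_i}2W_2^2(\mu,\mu_i)+\gamma F_\varphi(\mu),
\end{equation}
where $F_\varphi$ is the entropy defined in Section~\ref{sec:ent}. Kum, Duong, Lim and Yun \cite{KDLY} looked for classes of measures on which \eqref{eq:bar} reduces to a finite-dimensional problem. They obtained such a reduction for Gaussian measures with the Boltzmann entropy and for $q$-Gaussian measures with the Tsallis entropy. For general $\varphi$-exponential measures they treated only $\gamma=0$. We ask whether there are any other examples.

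\begin{definition}
A nonempty set $\M\subset\P_2(\R^d)$ is \emph{$\varphi$-invariant} if \eqref{eq:bar} has a minimizer belonging to $\M$ for all $n\ge1$, all $\mu_i\in\M$, all weights and all $\gamma>0$. It is \emph{finite-dimensional} if, for some $k$, no subset of $(\M,W_2)$ is homeomorphic to $[0,1]^k$.
\end{definition}

Every set of finite topological or Hausdorff dimension is finite-dimensional in this sense.

\subsection{Literature review}
Unregularized barycenters were introduced by Agueh and Carlier \cite{AC}, and they preserve many finite-dimensional families. On the line one may take the convex hull of any finite set of quantile functions; see \cite{ZM} for preserved shape constraints. In $\R^d$ one may take the location-scatter family of any radially symmetric measure, although not that of an arbitrary measure \cite{Al}. Regularized barycenters were introduced in \cite{BCP}. For the Boltzmann entropy their existence, regularity and the Gaussian case are treated in \cite{CEK}.

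The closest rigidity results that we know are due to Takatsu \cite{Ta}. She considers two prescribed families of $\varphi$-exponential measures, with less regularity on $\varphi$ than we need. She shows that they coincide, or are stable under the associated nonlinear Fokker--Planck equation, only if $\varphi$ is a multiple of a power. In our problem the family itself is unknown, and most of the work goes into showing that its members are affine images of one radial profile.

We use several ideas from the theory of nonlinear diffusion. For $n=1$, problem \eqref{eq:bar} is a step of the scheme of \cite{JKO}. The corresponding Tsallis flow preserves $q$-Gaussian measures \cite{DM08,OW}, and the spectrum of its linearization was found in \cite{DM05,Se}. Finite-dimensional linear spaces invariant under nonlinear differential operators are the subject of \cite{GS}. Jordan algebras arise below as they do in Jensen's work on covariance models \cite{Je}. Our one-dimensional examples come from the classical change of variables between hard rods and point particles (see \cite{GNP}), applied with a negative rod length.

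\subsection{$\varphi$-entropies and $q$-Gaussian measures}\label{sec:ent}
Throughout, $\varphi:(0,\infty)\to(0,\infty)$ is increasing and real-analytic, and
\begin{equation}\label{eq:H}
\lim_{s\downarrow0}\frac{s\varphi'(s)}{\varphi(s)}=q\in\Big(0,\frac{d+4}{d+2}\Big).
\end{equation}
This is the range of $q$ in \cite{KDLY}. Nothing is assumed at infinity. Put
\[
\ln_\varphi s=\int_1^s\frac{d\sigma}{\varphi(\sigma)},\qquad
U(s)=\int_0^s\ln_\varphi\sigma\,d\sigma,\qquad
P(s)=\int_0^s\frac{\sigma\,d\sigma}{\varphi(\sigma)}.
\]
Let $\exp_\varphi$ be the inverse of $\ln_\varphi$, extended by $0$ below the range of $\ln_\varphi$. We identify absolutely continuous measures with their densities, and set $F_\varphi(\mu)=\int U(\mu(x))\,dx$ for these measures and $F_\varphi=+\infty$ otherwise.

For $\varphi(s)=s^q$ we write $\ln_q$ and $\exp_q$. In this case $(2-q)F_\varphi+1$ is the Tsallis entropy $\int\mu\ln_q\mu$, which is the Boltzmann entropy if $q=1$. Our reference measure is the $q$-Gaussian probability density
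\[
G(x)=\exp_q\big(c_0-|x|^2/2\big).
\]
By a \emph{Jordan algebra} we mean a linear space $\J$ of symmetric $d\times d$ matrices that contains $I$ and is closed under squaring. For such $\J$ and an affine subspace $E\subset\R^d$, let
\[
\G_q(E,\J)=\{(Ax+b)_\#G:\ A\in\J,\ A\ge0,\ b\in E\}.
\]
These are the possibly degenerate $q$-Gaussian measures with mean in $E$ and covariance in $\J$.

\subsection{Main results of the paper}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let $\M$ be a finite-dimensional $\varphi$-invariant family. Then $\varphi(s)=Cs^q$ for some $C>0$, and $\M$ is a subset with nonempty relative interior of some $\G_q(E,\J)$. Conversely, if $\varphi(s)=Cs^q$, then every $\G_q(E,\J)$ is $\varphi$-invariant.
\end{theorem}

\begin{theorem}\label{thm:line}
Let $d=1$ and let $\Phi$ be the distribution function of $G$. A finite-dimensional $\varphi$-invariant family exists if and only if
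\[
\varphi(s)=Cs^q(1+as)^{3-q}\qquad\text{for some }C>0,\ a\ge0.
\]
In that case
\[
\mathcal R_{q,a}=\{(\sigma x-a\Phi(x)+b)_\#G:\ \sigma\ge aG(0),\ b\in\R\}
\]
is $\varphi$-invariant and contains every finite-dimensional $\varphi$-invariant family.
\end{theorem}

For the Boltzmann entropy, \eqref{eq:bar} is always solvable \cite[Proposition 2.1]{CEK}, and the theorems characterize Gaussian measures. Start from a single $\mu\in\P_2(\R^d)$ and take regularized barycenters repeatedly. Either $\mu$ is a possibly degenerate Gaussian, or the resulting set contains cubes of every dimension. For $\varphi(s)=s+s^2$ or $\varphi(s)=\ln(1+s)$, there is no finite-dimensional invariant family in any dimension.

The proof represents each $\mu\in\M$ by the Brenier map from $G$ to $\mu$. The limit $\gamma\to\infty$ shows that the differences of these maps span a finite-dimensional space of polynomials. The limit $\gamma\to0$ gives a differential identity on their affine hull. We continue this identity analytically until a Jacobian vanishes. The singularity there first bounds the degree of the polynomials and then determines $\varphi$.

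\subsection{Organization of the paper}
Section~\ref{sec:pre} contains preliminaries. Sections~\ref{sec:poly} and~\ref{sec:aff} show that differences of Brenier maps are polynomial and then affine. Section~\ref{sec:rad} derives a radial equation. We solve it for $d\ge2$ in Section~\ref{sec:high} and for $d=1$ in Section~\ref{sec:line}.

\section{Brenier maps, regularized barycenters and the linearized operator}\label{sec:pre}

Write $\theta=1-q\in(-\frac2{d+2},1)$ and $r=|x|$, and let $m_2$ denote the second moment. On $\Omega=\{G>0\}=\{r<r_*\}$, where $r_*<\infty$ exactly when $\theta>0$, we have
\[
\nabla G=-xG^q,\qquad u:=G^\theta=u_0-\theta r^2/2,\qquad u_0>0.
\]
A \emph{ball} will mean an open ball centred at $0$ with compact closure in $\Omega$. The norm of $L^2(G)$ is denoted by $\|\cdot\|$.

\subsection{Brenier maps}
An absolutely continuous probability measure is pushed to any other probability measure by a unique gradient of a convex function, and this map is optimal for $W_2$ \cite{Vi}. We write $T_\mu=\nabla\psi_\mu$ for the map from $G$ to $\mu$, with $\psi_\mu(0)=0$. Two standard facts will be used often.
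\begin{enumerate}
\item[(S)] Let $\rho_j\to G$ and $\mu_j\to\mu$ weakly, with $\rho_j$ absolutely continuous. Then the convex potentials from $\rho_j$ to $\mu_j$, normalized to vanish at $0$, converge to $\psi_\mu$ locally uniformly in $\Omega$, and their gradients converge a.e.
\item[(F)] If a sequence in a finite-dimensional affine subspace of $L^2(G)$ converges a.e., then it converges in norm within that subspace.
\end{enumerate}
For (S), tightness of $\mu_j$ and positivity of $G$ give local Lipschitz bounds, and uniqueness identifies the limit. Fact (F) holds because a finite-dimensional space has only one Hausdorff vector topology.

\subsection{Regularized barycenters}
Fix $\nu\in(\frac d{d+2},1)$ with $2-\nu>q$. By \eqref{eq:H}, $\varphi(s)\ge cs^{2-\nu}$ for $s\le1$. Hence, for every $\varepsilon>0$,
\begin{equation}\label{eq:low}
U(s)\ge-Cs^\nu,\qquad U(s)+\varepsilon(1+r^2)s\ge-C_\varepsilon(1+r^2)^{-\nu/(1-\nu)}.
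\end{equation}
The last function is integrable, so $F_\varphi\ge-\varepsilon m_2-C'_\varepsilon$. When $n=1$ we denote the minimizer of \eqref{eq:bar} by $J_\gamma\mu_1$.

\begin{lemma}\label{lem:basic}\
\begin{enumerate}[(i)]
\item Problem \eqref{eq:bar} has at most one minimizer $\rho$. If $\nabla\phi_i$ is the Brenier map from $\rho$ to $\mu_i$, then, in the sense of distributions,
\begin{equation}\label{eq:EL}
\gamma\nabla P(\rho)=\rho\Big(\sum\lambda_i\nabla\phi_i-x\Big).
\end{equation}
\item If the minimizer exists for all weights, it depends continuously on them.
\item If $F_\varphi(\mu)<\infty$ and all $J_\gamma\mu$ exist, then $J_\gamma\mu\to\mu$ as $\gamma\to0$.
\item Let $\rho\in\P_2(\R^d)$ be a bounded density, and let $\phi_i$ be convex functions of at most quadratic growth with $(\nabla\phi_i)_\#\rho=\mu_i$. If $\rho=\exp_\varphi\Xi$, where $\gamma\Xi=\sum\lambda_i\phi_i-r^2/2$, then $\rho$ is the minimizer.
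\end{enumerate}
\end{lemma}

\begin{proof}
(i) Uniqueness follows from the convexity of $W_2^2(\cdot,\mu_i)$ and the strict convexity of $U$. Monotonicity of $\varphi$ gives $P(2s)\le4P(s)$, and concavity of $\ln_\varphi$ gives $P\le C(1+|U|)$. Thus, for $\xi\in C_c^\infty(\R^d;\R^d)$, the entropy of $(\id+\varepsilon\xi)_\#\rho$ has derivative $-\int P(\rho)\dv\xi$ at $\varepsilon=0$. Its squared distance to $\mu_i$ is at most $\int|x+\varepsilon\xi-\nabla\phi_i|^2d\rho$, with equality at $\varepsilon=0$. Using both signs of $\varepsilon$ gives \eqref{eq:EL}.

(ii) Let $\lambda^j\to\lambda$, with minimizers $\rho_j$ and $\rho$. By \eqref{eq:low}, $m_2(\rho_j)$ is bounded, so $(\rho_j)$ is a minimizing sequence for the weights $\lambda$. Comparison with $(\rho_j+\rho)/2$ gives
\[
\int\Big[U(\rho_j)+U(\rho)-2U\Big(\frac{\rho_j+\rho}2\Big)\Big]\to0.
\]
Along subsequences, therefore, $\rho_j\to\rho$ a.e.\ and in $L^1$. Each term of \eqref{eq:bar} is lower semicontinuous along this sequence; for the entropy use \eqref{eq:low} and Fatou's lemma. Hence $W_2(\rho_j,\mu_i)\to W_2(\rho,\mu_i)$ if $\lambda_i>0$. Along a further subsequence, optimal couplings of $\rho_j$ and $\mu_i$ converge to a coupling $\pi$ of $\rho$ and $\mu_i$, and $x\cdot y$ is uniformly integrable for them. Thus
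\[
\lim m_2(\rho_j)=W_2^2(\rho,\mu_i)-m_2(\mu_i)+2\int x\cdot y\,d\pi\le m_2(\rho),
\]
which gives convergence in $W_2$.

(iii) Combine $W_2^2(J_\gamma\mu,\mu)\le2\gamma(F_\varphi(\mu)-F_\varphi(J_\gamma\mu))$ with \eqref{eq:low}.

(iv) For any competitor $\mu$, convexity and Kantorovich duality give
\begin{align*}
F_\varphi(\mu)-F_\varphi(\rho)&\ge\int\Xi\,d(\mu-\rho),\\
\tfrac12W_2^2(\mu,\mu_i)-\tfrac12W_2^2(\rho,\mu_i)&\ge\int(r^2/2-\phi_i)\,d(\mu-\rho).
\end{align*}
With the coefficients $\gamma$ and $\lambda_i$, the right-hand sides sum to zero.
\end{proof}

\subsection{Large regularization parameter}
For $t>0$ put
\[
\varphi_t(s)=\varphi(t^{-d}s)/\varphi(t^{-d}),\qquad\gamma(t)=t^{d+2}\varphi(t^{-d}).
\]
By \eqref{eq:H}, $\varphi_t\to s^q$ in $C^1_{\rm loc}(0,\infty)$ as $t\to\infty$, and $\varphi_t(s)\ge s^{2-\nu}$ for $s\le1$ and large $t$. Let $U_t,P_t$ be the functions associated with $\varphi_t$. Then \eqref{eq:low} holds for $U_t$ uniformly in large $t$.

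\begin{lemma}\label{lem:large}
Fix $\mu_1,\dots,\mu_n$, and suppose that their barycenters with parameter $\gamma(t)$ exist. Let $\rho_t$ be the image of such a barycenter under $x\mapsto x/t$. Let $\phi_{i,t}$ be the convex potential from $\rho_t$ to $\mu_i$ that vanishes at $0$. As $t\to\infty$, uniformly in the weights, $\rho_t\to G$ in $L^1$ and locally uniformly in $\Omega$, and $\phi_{i,t}\to\psi_{\mu_i}$ locally uniformly in $\Omega$. On each ball, for large $t$,
\begin{equation}\label{eq:ELt}
\ln_{\varphi_t}\rho_t=\ln_{\varphi_t}\rho_t(0)-\frac{r^2}2+\frac1t\sum\lambda_i\phi_{i,t}.
\end{equation}
\end{lemma}

\begin{proof}
To obtain uniformity, allow the weights to depend on $t$. By a change of variables, $\rho_t$ solves \eqref{eq:bar} with inputs $(x/t)_\#\mu_i$, entropy $F_{\varphi_t}$ and parameter $1$. Comparison with $G$ bounds $m_2(\rho_t)$ and gives
\[
\tfrac12m_2(\rho_t)+F_{\varphi_t}(\rho_t)\le\tfrac12m_2(G)+F_{\varphi_t}(G)+o(1).
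\]
Let $\xi=c_0-r^2/2$ and $I_t(s,x)=U_t(s)-s\xi+U_t^*(\xi)\ge0$, where $U_t^*$ is the Legendre transform on $[0,\infty)$. For each $x$, the convex functions $I_t(\cdot,x)$ converge to a convex function whose only zero is $G(x)$. Moreover,
\[
|U_t(G)|\le CG^\nu,\qquad 0\le U_t^*(\xi)\le C(1+r^2)^{-\nu/(1-\nu)}.
\]
Dominated convergence gives $\int I_t(G(x),x)\,dx\to0$, and hence $\int I_t(\rho_t(x),x)\,dx\to0$. So $\rho_t\to G$ a.e.\ along subsequences, and therefore in $L^1$. The potentials converge by (S).

On a ball $B$, equation \eqref{eq:EL} now gives $|\nabla P_t(\rho_t)|\le C\rho_t$. Truncate $\rho_t$ from below at $\frac12\inf_BG$ and from above at $2G(0)$. By the Sobolev chain rule the truncations are uniformly Lipschitz on $B$, so they converge uniformly to $G$. They therefore equal $\rho_t$ for large $t$. Dividing \eqref{eq:EL} by $\rho_t$ and integrating gives \eqref{eq:ELt}.
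\end{proof}

\subsection{The linearized operator}
Let $\H=\{w\in H^1_{\rm loc}(\Omega):\|\nabla w\|<\infty\}$ and
\[
\L w=G^{-q}\dv(G\nabla w)=u\Delta w-x\cdot\nabla w.
\]
If $H$ is a homogeneous harmonic polynomial of degree $\ell$ and $k=2j+\ell$, then $-\L(r^{2j}H)=\kappa_{k,\ell}\,r^{2j}H$ up to terms of lower degree, where
\begin{equation}\label{eq:eig}
\kappa_{k,\ell}=k+\frac\theta2(k-\ell)(k+\ell+d-2).
\end{equation}
If $\theta<0$, a polynomial of degree $k\ge1$ belongs to $\H$ exactly when
\begin{equation}\label{eq:int}
|\theta|(2k+d-2)<2.
\end{equation}
The eigenfunctions of $\L$ are known \cite{DM05,Se}. We include a proof of the statement we need, in which no boundary condition is imposed.

\begin{lemma}\label{lem:spec}
If $w\in\H$ and $\L w$ is constant, then $w$ is constant. Every finite-dimensional $\L$-invariant subspace of $\H$ consists of polynomials.
\end{lemma}

\begin{proof}
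Put $\delta=r_*-r$, $1$ or $1+r$ according as $\theta>0$, $\theta=0$ or $\theta<0$. Then $G^q\le CG\delta^{-2}$, and $\int w^2\delta^{-2}dG<\infty$ for $w\in\H$. For $\theta=0$ this follows from the Gaussian Poincar\'e inequality. Otherwise it follows from Hardy's inequality along rays, since $1/\theta>1$ if $\theta>0$ and $2/\theta+d<2$ if $\theta<0$. Compactly supported cutoffs with gradients bounded by $C/\delta$ now justify
\[
\int\nabla w\cdot\nabla\tilde w\,dG=-\int\tilde w\,\L w\,G^q\,dx
\qquad(w,\tilde w\in\H,\ \L w\in L^2(G^q)).
\]
Taking $\tilde w=1$ and then $\tilde w=w$ proves the first assertion. The identity also shows that $\L$ is symmetric on an invariant subspace. It remains to consider $w\in\H$ with $-\L w=\kappa w$, $\kappa\in\R$.

Such a $w$ is smooth. Its component along a harmonic $H$ of degree $\ell$ is $H(x)y(\xi)$, where $\xi=r^2/2$ and
\[
(u_0-\theta\xi)(\xi y''+cy')-\xi y'+\eta y=0,\qquad c=\ell+\frac d2,\quad\eta=\frac{\kappa-\ell}2.
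\]
Smoothness at $0$ determines $y$ up to a factor. We use the classical asymptotics of hypergeometric functions \cite[Chapters 13 and 15]{NIST}.

If $\theta=0$, then $y={}_1F_1(-\eta;c;\xi)$. This is a polynomial or grows like $e^\xi$ times a power, and the latter is excluded by integrability.

If $\theta\ne0$, then $y={}_2F_1(a,b;c;\zeta)$, where $\zeta=\theta\xi/u_0$, $a+b+1=c+1/\theta$ and $ab=-\eta/\theta$. For $\theta>0$,
\[
\lim_{\zeta\uparrow1}(1-\zeta)^{1/\theta}\frac{dy}{d\zeta}=\frac{\Gamma(c)\Gamma(1/\theta)}{\Gamma(a)\Gamma(b)}.
\]
Since $1/\theta>1$, finiteness of $\|\nabla w\|$ forces this limit to vanish, so $y$ is a polynomial.

For $\theta<0$, membership in $L^2(G^q)$ requires $\int_{-\infty}^{-1}y^2|\zeta|^{a+b-1}d\zeta<\infty$. The exponents at infinity are $-a$ and $-b$, so no nonzero solution satisfies this if $\operatorname{Re}a=\operatorname{Re}b$. Otherwise we may take $a<b$ real. Then $c-a>0$, and
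\[
\lim_{\zeta\to-\infty}|\zeta|^ay=\frac{\Gamma(c)\Gamma(b-a)}{\Gamma(b)\Gamma(c-a)}
\]
must vanish. Again $y$ is a polynomial.

Finally, the degrees of the components are bounded, by \eqref{eq:eig} if $\theta\ge0$ and by \eqref{eq:int} if $\theta<0$. Hence $w$ is a polynomial.
\end{proof}

\section{Polynomial structure of invariant families}\label{sec:poly}
From now on $\M$ is finite-dimensional and $\varphi$-invariant. Let $\A$ be the affine hull of $\{T_\mu:\mu\in\M\}$ in $L^2(G)$. Write $\A=T_0+V$, where $T_0$ is one of the maps $T_\mu$ and $V$ is a linear space.

\begin{theorem}\label{thm:poly}
The space $V$ is finite-dimensional, contains $\id$, and consists of gradients of polynomials.
\end{theorem}

Before proving this, we compute how a strongly regularized barycenter depends on its input.

\begin{lemma}\label{lem:lin}
Suppose that $J_\gamma\mu$ and $J_\gamma\mu'$ exist for all $\gamma$, and that the maps $D_t=T_{J_{\gamma(t)}\mu}-T_{J_{\gamma(t)}\mu'}$ span a finite-dimensional space. Then $D_t\to\nabla w$ as $t\to\infty$, where $w\in\H$ and
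\begin{equation}\label{eq:lin}
-\L w=\psi_\mu-\psi_{\mu'}+\mathrm{const}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho_t,\rho_t'$ be the rescaled minimizers of Lemma~\ref{lem:large}, so that $D_t=t(T_{\rho_t}-T_{\rho_t'})$. Subtract the two equations \eqref{eq:ELt}. By the mean value theorem there are constants $e_t$ such that, locally uniformly in $\Omega$,
\[
t(\rho_t-\rho_t')=G^q(\psi_\mu-\psi_{\mu'}+e_t)+o(1+|e_t|).
\]
Both $T_{\rho_t}$ and $T_{\rho_t'}$ tend to $\id$ a.e. Hence, for $f\in C_c^\infty(\Omega)$,
\[
t\int f\,d(\rho_t-\rho_t')=t\int\big[f(T_{\rho_t})-f(T_{\rho_t'})\big]dG=\int\nabla f\cdot D_t\,dG+o(\|D_t\|).
\]
Suppose that $\|D_t\|+|e_t|\to\infty$ along a sequence. Dividing by this quantity and passing to a limit gives $-\L w=e$ with $\|\nabla w\|+|e|=1$, contrary to Lemma~\ref{lem:spec}. Thus $(D_t,e_t)$ is bounded. Every limit point satisfies \eqref{eq:lin}, which determines $\nabla w$ by the same lemma.
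\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\mu_0,\dots,\mu_N\in\M$ have affinely independent maps $T_{\mu_i}$. We claim that, for large $t$, their barycenter with parameter $\gamma(t)$ is an injective function of the weights. If not, there are $t\to\infty$ and weights $\lambda\ne\lambda'$, depending on $t$, with the same barycenter. By \eqref{eq:ELt},
\[
\sum_i\frac{\lambda_i-\lambda_i'}{|\lambda-\lambda'|}\,\phi_{i,t}=0
\]
on any given ball once $t$ is large. A subsequential limit is a nontrivial affine relation among the $\psi_{\mu_i}$ on $\Omega$. This contradiction proves the claim.

By Lemma~\ref{lem:basic}(ii), $\M$ contains a homeomorphic copy of the $N$-simplex. So $N$ is bounded and $\dim V<\infty$. For $\mu\in\M$, the maps $(T_{J_{\gamma(t)}\mu}-T_\mu)/t\in V$ tend to $\id$ a.e., so $\id\in V$ by (F).

By Lemma~\ref{lem:lin} and linearity, for each $\nabla v\in V$ there is a unique $\nabla w\in V$ with $-\L w=v+\mathrm{const}$. The linear map $\nabla v\mapsto\nabla w$ is injective, hence onto. Therefore $\{w\in\H:\nabla w\in V\}$ is $\L$-invariant, and Lemma~\ref{lem:spec} applies.
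\end{proof}

\begin{remark}\label{rem:open}
Take $N=\dim V$ in this proof. For large $t$, let $\mathcal U_t$ be the set of Brenier maps from $G$ to the barycenters with positive weights. By (S) and (F), it is a continuous injective image of the open $N$-simplex. By invariance of domain, $\mathcal U_t$ is open in $\A$.
\end{remark}

\section{Reduction to affine maps}\label{sec:aff}

\begin{theorem}\label{thm:aff}
The space $V$ consists of affine maps.
\end{theorem}

We first show that the diffusion $\partial_t\rho=\Delta P(\rho)$ is tangent to the family. For a gradient map $S$ with $M=DS>0$ on a ball, define there
\[
\D_SW=\dv(GM^{-1}W),\qquad
\E_\varphi(S)=\dv\Big(GM^{-2}\nabla\ln_\varphi\frac G{\det M}\Big).
\]
We will use the following observation.
\begin{enumerate}
\item[(I)] Fix a ball $B$ and a finite-dimensional space of gradients of polynomials in $\H$. If some positive multiple of $DS$ is uniformly close enough to $I$ on $B$, then $W\mapsto(\D_SW)|_B$ is injective on that space.
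\end{enumerate}
Indeed, $\D_{\id}\nabla w=G^q\L w$. If this vanishes on $B$, then the polynomial $\L w$ is zero, and $\nabla w=0$ by Lemma~\ref{lem:spec}. Injectivity is detected by finitely many test functions, so it persists under small perturbations.

\begin{proposition}\label{prop:tan}
The map $T_0$ is smooth in $\Omega$. Let $W_1,\dots,W_N$ be a basis of $V$, let $B$ be a ball, and let $S\in\A$ satisfy $DS>0$ on $\overline B$. Then the functions
\begin{equation}\label{eq:dep}
\E_\varphi(S),\ \D_SW_1,\ \dots,\ \D_SW_N
\end{equation}
are linearly dependent on $B$.
\end{proposition}

\begin{proof}
We use Caffarelli's interior regularity theory \cite{Fi}. A strictly convex Alexandrov solution of $\det D^2\Psi=g$, with $g$ bounded between positive constants, has a locally H\"older gradient. If moreover $g\in C^{j,\alpha}_{\rm loc}$, with $j\ge0$ and $0<\alpha<1$, then $\Psi\in C^{j+2,\alpha}_{\rm loc}$.

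\emph{Step 1: initial regularity.} Let $t$ be large, $S\in\mathcal U_t$ and $\rho=S_\#G\in\M$. By Lemma~\ref{lem:large}, (S) and (F), the polynomial map $(S-T_0)/t$ tends to $\id$ in $V$, uniformly over $\mathcal U_t$. Since $T_0$ is monotone, the potential $\Psi$ of $S/t$ is uniformly convex near $\overline B$. Also $\partial\Psi(B)$ lies in a fixed ball, on which $\rho_t$ is positive and Lipschitz. The identity $\rho_t(\partial\Psi(K))=G(K)$ for Borel $K\subset B$ bounds the Monge--Amp\`ere measure of $\Psi$ from above and below. Its density is $G/\rho_t(\nabla\Psi)$, so $S\in C^{1,\alpha}_{\rm loc}(B)$. As $B$ is arbitrary and $V$ consists of polynomial maps, every element of $\A$ is $C^1$ in $\Omega$.

The map $S$ is a diffeomorphism of $B$ onto $S(B)$. By monotonicity no other point of $\Omega$ is mapped into $S(B)$. Hence $\rho\circ S=G/\det DS$ on $B$.

\emph{Step 2: the limit $\gamma\to0$.} Put $\rho^\gamma=J_\gamma\rho\in\M$ and $D^\gamma=T_{\rho^\gamma}-S\in V$. By Lemma~\ref{lem:basic}(iii), (S) and (F), $D^\gamma\to0$. The Jacobian formula then shows that $\rho^\gamma\to\rho$ locally uniformly on $S(B)$.

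Let $f\in C_c^\infty(S(B))$. Expand $\int f\,d(\rho^\gamma-\rho)$ to first order in two ways: along the maps from $G$, and along the optimal map from $\rho^\gamma$ to $\rho$. Using \eqref{eq:EL} and $W_2(\rho^\gamma,\rho)\le\|D^\gamma\|$, we get
\[
\int\nabla f(S)\cdot D^\gamma\,dG=\gamma\int P(\rho^\gamma)\Delta f+O(\|D^\gamma\|^2).
\]
Let $(W,\kappa)\ne(0,0)$ be a limit point of $(D^\gamma,\gamma)/(\|D^\gamma\|+\gamma)$. Then
\begin{equation}\label{eq:euler}
\kappa\,\Delta P(\rho)+\dv(\rho\,W\circ S^{-1})=0\quad\text{in }S(B).
\end{equation}
For a vector field $Y$, the equation $\dv(\rho Y)=0$ on $S(B)$ is equivalent to $\dv(GM^{-1}Y\circ S)=0$ on $B$. Thus $\kappa=0$ would contradict (I), and we may normalize $\kappa=1$.

If $\rho\in C^{j,\alpha}_{\rm loc}$ and $S\in C^{j+1,\alpha}_{\rm loc}$, then \eqref{eq:euler} gives $\rho\in C^{j+1,\alpha}_{\rm loc}$, and the Monge--Amp\`ere equation gives $S\in C^{j+2,\alpha}_{\rm loc}$. So $S$ and $T_0$ are smooth. Pulling back \eqref{eq:euler} gives $\E_\varphi(S)+\D_SW=0$ on $B$.

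\emph{Step 3: analytic continuation.} The functions \eqref{eq:dep} are dependent exactly when the determinant of their values at any $N+1$ points of $B$ vanishes. Each such determinant is real-analytic in $S$ on the open convex set $\{S\in\A:DS>0\text{ on }\overline B\}$. It vanishes on the open subset $\mathcal U_t$, hence identically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aff}]
Suppose that the maximal degree of a polynomial $p$ with $\nabla p\in V$ is $k\ge3$, and fix $p$ of this degree. For small $s$ put $Y_s=\id+s\nabla p$, and apply Proposition~\ref{prop:tan} to $S=T_0+tY_s$ on a fixed ball. The function $\E_\varphi(S)$ is a positive multiple of $\E_{\varphi_t}(S/t)$. Letting $t\to\infty$, we find that the functions \eqref{eq:dep} remain dependent when $S$ is replaced by $Y_s$ and $\ln_\varphi$ by $\ln_q$.

By (I) and Cramer's rule there is $W(s)\in V$, analytic in small $s$, such that
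\begin{equation}\label{eq:Z}
u\dv Z-x\cdot Z=0,\qquad Z=M^{-1}W(s)+M^{-2}\nabla\ln_q(G/K).
\end{equation}
Here $M=I+sD^2p$ and $K=\det M$. Note that $W(0)=\id$ and
\[
\ln_q(G/K)=(c_0-r^2/2)K^{-\theta}+\ln_q(1/K).
\]
The coefficient of $s^j$ in $Z$ is therefore a polynomial of degree at most $1+j(k-2)$. All Taylor coefficients of $W$ have degree at most $k-1$, so those of order two or more do not contribute to this top degree.

Let $\hat p$ be the part of $p$ of degree $k$, and $\hat W$ the part of $W'(0)$ of degree $k-1$. Put $\hat M=I+sD^2\hat p$ and $\hat K=\det\hat M$. Taking the part of degree $2+j(k-2)$ in the coefficient of $s^j$ in \eqref{eq:Z}, for every $j$, gives
\begin{equation}\label{eq:top}
\frac\theta2r^2\dv\hat Z+x\cdot\hat Z=0,\qquad
\hat Z=\hat M^{-1}(x+s\hat W)-\frac12\hat M^{-2}\nabla(r^2\hat K^{-\theta}).
\end{equation}
This is an identity of power series in $s$, valid at every $x\in\R^d$.

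Multiply $p$ by a nonzero constant so that the maximum of $\hat p$ on the unit sphere is $1/(k(k-1))$, attained at $x_0$. Euler's identity gives $D^2\hat p(x_0)x_0=x_0$. The second-order condition for a maximum gives $D^2\hat p(x_0)\le1/(k-1)$ on $x_0^\perp$. Near $x_0$, the largest eigenvalue $\Lambda$ of $D^2\hat p$ is thus simple, with a smooth unit eigenvector $e$, and
\[
\Lambda(x_0)=1,\qquad e(x_0)=x_0,\qquad x_0\cdot\nabla\Lambda(x_0)=k-2.
\]
Since $\hat M(x_0)>0$ for $-1<s\le0$, identity \eqref{eq:top} holds at $x_0$ on this whole interval. Put $\omega=1+s\Lambda$. Near $(s,x)=(-1,x_0)$, the matrix $\hat M^{-1}-\omega^{-1}e\otimes e$ is smooth, and $\hat K=\omega K_1$ with $K_1$ smooth and positive. Let $s\downarrow-1$ at $x=x_0$.

\noindent{\bf Case 1.} $\theta=0$. Then $x_0\cdot\hat Z=-\omega^{-2}+O(\omega^{-1})$, contradicting \eqref{eq:top}.

\noindent{\bf Case 2.} $\theta\ne0$. Since $\theta>-1$, we have $\hat Z=O(\omega^{-\theta-3})$ and
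\[
\dv\hat Z=-\tfrac12\theta(\theta+3)s^2(k-2)^2K_1^{-\theta}\,\omega^{-\theta-4}+O(\omega^{-\theta-3}).
\]
This again contradicts \eqref{eq:top}. Hence $k\le2$.
\end{proof}

\section{Reduction to a radial equation}\label{sec:rad}
It remains to determine $T_0$ and $\varphi$. The family need not be invariant under rotations, but we can compare it with its rotated copies.

\begin{proposition}\label{prop:rad}
The space $\A$ contains a map $S_*(x)=R(r)x/r+b$, with $R$ smooth and odd. If $d=1$, every $T_\mu$ with $\mu\in\M$ has this form.
\end{proposition}

\begin{proof}
Let $\mathcal Q\subset\H$ be the space of polynomials of degree at most two. Fix $\mu\in\M$ and write $\psi=\psi_\mu$. By Theorem~\ref{thm:aff}, $\psi_{J_{\gamma(t)}\mu}=\psi+p_t$ with $p_t\in\mathcal Q$ and $\nabla p_t\in V$.

For an orthogonal matrix $O$, put $\mu'=(O^{-1})_\#\mu$ and $v=\psi-\psi\circ O$. Problem \eqref{eq:bar} commutes with $O$, so Lemma~\ref{lem:lin} applies with $D_t=\nabla(v+p_t-p_t\circ O)$. It gives
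\begin{equation}\label{eq:rot}
\nabla(v+p_t-p_t\circ O)\to\nabla w,\qquad-\L w=v+\mathrm{const}.
\end{equation}
In particular $w-v\in\mathcal Q$, so $\L v+v\in\mathcal Q$. The space $\R v+\mathcal Q$ is $\L$-invariant, and $v$ is a polynomial by Lemma~\ref{lem:spec}.

Suppose that $v$ has degree $k\ge3$. Its spherical means vanish, so its leading part involves only harmonics of degree $\ell\ge1$. Hence $\kappa_{k,\ell}=1$ for some $1\le\ell\le k$. This is impossible if $\theta\ge0$. If $\theta<0$, then \eqref{eq:eig} and \eqref{eq:int} give
\[
\kappa_{k,\ell}-1\ge(k-1)\Big(1-\frac{|\theta|}2(k+d-1)\Big)>0.
\]
Thus $v\in\mathcal Q$. Averaging over $O$ yields $\psi=\bar\psi+g_1+g_2$, where $\bar\psi$ is radial and smooth, $g_1$ is linear, and $g_2$ is a traceless quadratic form. For $d=1$ we have $g_2=0$, and the proof is complete.

In general $-\L g_\ell=\ell g_\ell$ for $\ell=1,2$. So, up to a constant, the function in \eqref{eq:rot} is $w=(g_1+g_2/2)-(g_1+g_2/2)\circ O$. Let $g_{2,t}$ be the traceless quadratic part of $p_t$. Then \eqref{eq:rot} gives
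\[
(g_{2,t}+g_2/2)-(g_{2,t}+g_2/2)\circ O\to0.
\]
Averaging over signed permutation matrices shows that $g_{2,t}\to-g_2/2$. Therefore $g_2$ is the traceless quadratic part of some $p$ with $\nabla p\in V$. Take $S_*=\nabla(\psi-p)$.
\end{proof}

For $0\le r<r_*$ define
\[
\alpha=R',\qquad\beta=R/r,\qquad
z(t,r)=\frac{(\alpha+t)(\beta+t)^{d-1}}{G(r)},\qquad h(z)=\ln_\varphi(1/z).
\]
Let $m=\min(\alpha,\beta)$ if $d\ge2$ and $m=\alpha$ if $d=1$, and put $m^*=\sup m\le\infty$.

\begin{proposition}\label{prop:ode}
There is an analytic function $c\not\equiv0$ on $(-m^*,\infty)$ such that
\begin{equation}\label{eq:ode}
h'(z)\,\partial_rz=-c(t)\,r\,(\alpha+t)\qquad\text{for }0<r<r_*,\ t>-m(r).
\end{equation}
\end{proposition}

\begin{proof}
Fix a ball and let $S=S_*+t\,\id$, with $t$ large. By Proposition~\ref{prop:tan} and (I), there is exactly one $W\in\nabla\mathcal Q$ with $\E_\varphi(S)+\D_SW=0$. This equation commutes with orthogonal transformations, so $W=c(t)x$. The smooth radial field $G(M^{-1}W+M^{-2}\nabla h(z))$ has zero divergence on the ball, and therefore vanishes. This is \eqref{eq:ode}.

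For each $r$, solving \eqref{eq:ode} for $c$ defines an analytic function $c_r$ on $(-m(r),\infty)$. Any two of these functions agree for large $t$, so they define a single function $c$. It is positive for large $t$, since $h'<0$ and $\partial_rz>0$ there.
\end{proof}

\section{Invariant families in dimension $d\ge2$}\label{sec:high}

\begin{proposition}\label{prop:linear}
If $d\ge2$, then $R$ is linear.
\end{proposition}

\begin{proof}
We have $\alpha(0)=\beta(0)$ and
\begin{equation}\label{eq:ab}
r\beta'=\alpha-\beta,\qquad\big(r(\alpha-\beta)\big)'=r\alpha'.
\end{equation}
It suffices to show that $\alpha\equiv\beta$. Suppose not.

\medskip
\noindent{\bf Case 1.} $\alpha<\beta$ somewhere.

Let $r_0\ge0$ be the left endpoint of a component of $\{\alpha<\beta\}$, so that $\alpha(r_0)=\beta(r_0)$. By \eqref{eq:ab}, arbitrarily near $r_0$ there are open intervals on which $\alpha<\beta$ and $\alpha'\ne0$. Fix $r$ in one of them. Then $\alpha(r)<m^*$, so $c$ is analytic near $t=-\alpha(r)$. At this value of $t$ we have $z=0$, $\partial_tz>0$ and $\partial_rz\ne0$. Hence \eqref{eq:ode} extends $h'$ analytically to some interval $(-\varepsilon,\infty)$, with $h'(0)=0$.

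Now take one of these intervals, $I_0$, so close to $r_0$ that $(\beta-\alpha)^d/G<\varepsilon$ on it. For $r\in I_0$ and $t\ge-\beta(r)$ we have $z>-\varepsilon$. Thus
\[
c_r(t)=-\frac{h'(z)}z\,\frac{(\beta+t)^{d-1}\,\partial_rz}{rG}
\]
is analytic near $[-\beta(r),\infty)$ and vanishes at $-\beta(r)$. These functions agree on their common domains, and $\beta$ is strictly decreasing on $I_0$. So they vanish on an interval, which gives $c\equiv0$, a contradiction.

\medskip
\noindent{\bf Case 2.} $\alpha\ge\beta$ everywhere.

Then $m=\beta$ is nondecreasing and $m^*>\beta(0)$. The zeros of $c$ are isolated, so we can choose $r_1$ with
\[
\alpha(r_1)>\beta(r_1),\qquad\beta(0)<\beta(r_1)<m^*,\qquad c(-\beta(r_1))\ne0.
\]
As $\delta=t+\beta(r_1)\downarrow0$, we have $z(t,r_1)\asymp\delta^{d-1}$ and $\partial_rz(t,r_1)\asymp\delta^{d-2}$. By \eqref{eq:ode},
\begin{equation}\label{eq:asy}
-h'(z)\asymp z^{-(d-2)/(d-1)}\qquad(z\downarrow0).
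\end{equation}

\noindent{\bf Case 2.1.} $d\ge3$. By \eqref{eq:asy}, $h(0+)$ is finite and
\[
h(0+)-h(z(t,0))\asymp(t+\beta(0))^{d/(d-1)}\qquad(t\downarrow-\beta(0)).
\]
On the other hand, integrating \eqref{eq:ode} gives, for $t>-\beta(0)$,
\[
h(z(t,0))=h(z(t,r_1))+c(t)\int_0^{r_1}r(\alpha+t)\,dr.
\]
The right-hand side is analytic at $t=-\beta(0)$. This is impossible because $d/(d-1)$ is not an integer.

\noindent{\bf Case 2.2.} $d=2$. At $(t,r)=(-\beta(r_1),r_1)$, both partial derivatives of $z$ are nonzero. Hence \eqref{eq:ode} extends $h'$ analytically across $0$, with $h'(0)\ne0$.

Let $r_0=\inf\{\alpha>\beta\}$, so that $\alpha(r_0)=\beta(r_0)=\beta(0)$. By \eqref{eq:ab}, there are $r$ arbitrarily near $r_0$ with $\alpha(r)>\beta(r)$ and $\alpha'(r)\ne0$. For such $r$ close enough to $r_0$, we have $\alpha(r)<m^*$, and $z(t,r)$ stays in the extended domain of $h'$ for all $t\ge-\alpha(r)$. So \eqref{eq:ode} continues to $t=-\alpha(r)$, where it reads
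\[
h'(0)\,\alpha'(r)\,\frac{\beta(r)-\alpha(r)}{G(r)}=0.
\]
Every factor is nonzero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:linear}, $\alpha=\beta$ is constant. For a fixed large $t$, equation \eqref{eq:ode} becomes
\[
G^q=c(t)(\alpha+t)^{d+1}\,\varphi\big(G/(\alpha+t)^d\big).
\]
Thus $\varphi(s)=Cs^q$ on an interval, and everywhere by analyticity. Absorbing $C$ into $\gamma$, we take $C=1$.

All elements of $\A=S_*+V$ are affine, with symmetric linear parts. Let $\J$ be the space of matrices $A$ for which $x\mapsto Ax$ lies in $V$. Take $Ax+b\in\A$, and put $M=A+tI$ and $S=Mx+b$, with $t$ large. The field $W=(\det M)^{-\theta}M^{-1}x$ solves $\E_\varphi(S)+\D_SW=0$. By Proposition~\ref{prop:tan} and (I), applied to $\nabla\mathcal Q$, it belongs to $V$. So $(A+tI)^{-1}\in\J$ for all large $t$.

Expanding in $1/t$ gives $I,A,A^2\in\J$. It follows that $\A=\{Ax+b:A\in\J,\ b\in E\}$ for an affine subspace $E$, and that $\J$ is a Jordan algebra. Hence $\M\subset\G_q(E,\J)$. Its relative interior is nonempty by Remark~\ref{rem:open}.

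For the converse we adapt the fixed point argument of \cite{KDLY} to degenerate inputs and to $\J$. Let $\mu_i=(X_i^{1/2}x+b_i)_\#G$, with $X_i\in\J$, $0\le X_i\le LI$ and $b_i\in E$. We seek $X>0$ in $\J$ with
\begin{equation}\label{eq:matrix}
X=\sum\lambda_i(X^{1/2}X_iX^{1/2})^{1/2}+\kappa(X)I,\qquad\kappa(X)=\gamma(\det X)^{-\theta/2}.
\end{equation}
A Jordan algebra is closed under square roots of positive semidefinite elements and under $(A,B)\mapsto ABA$. Replace $\kappa$ by its truncation $\kappa_\varepsilon$ to $[\varepsilon,1/\varepsilon]$. The right-hand side of \eqref{eq:matrix} then maps $\{X\in\J:\varepsilon I\le X\le(L+2/\varepsilon)I\}$ to itself. By Brouwer's theorem it has a fixed point, which satisfies
\[
\kappa_\varepsilon(X)I\le X\le(L+2\kappa_\varepsilon(X))I.
\]
Since $-\theta d/2<1$, these bounds exclude both $\kappa_\varepsilon(X)=\varepsilon$ and $\kappa_\varepsilon(X)=1/\varepsilon$ when $\varepsilon$ is small. So $X$ solves \eqref{eq:matrix}.

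Put $b=\sum\lambda_ib_i$ and $\rho=(X^{1/2}x+b)_\#G\in\G_q(E,\J)$. Its density and its Brenier maps to the $\mu_i$ are
\begin{align*}
\rho(x)&=\exp_q\Big(\mathrm{const}-\tfrac12(\det X)^{-\theta/2}\langle x-b,X^{-1}(x-b)\rangle\Big),\\
\nabla\phi_i(x)&=X^{-1/2}(X^{1/2}X_iX^{1/2})^{1/2}X^{-1/2}(x-b)+b_i.
\end{align*}
By \eqref{eq:matrix} and Lemma~\ref{lem:basic}(iv), $\rho$ is the barycenter.
\end{proof}

\section{Invariant families on the line}\label{sec:line}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Let $\mu\in\M$ and take $S_*=T_\mu$. Then $\alpha\ge0$, so \eqref{eq:ode} holds for all $t>0$, with $z=(\alpha+t)/G$. Since $\frac d{dz}P(1/z)=h'(z)/z$, it reads
\[
\partial_rP(1/z)=-c(t)\,rG=\frac{c(t)}{2-q}\,\partial_rG^{2-q}.
\]
Both $G$ and $1/z\le G/t$ tend to zero as $r\to r_*$. Thus $(2-q)P(1/z)=c(t)G^{2-q}$. In terms of $\Theta(z)=[(2-q)P(1/z)]^{-1/(2-q)}$ and $\tau(t)=c(t)^{-1/(2-q)}$, this is
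\begin{equation}\label{eq:Theta}
\Theta\Big(\frac{\alpha(r)+t}{G(r)}\Big)=\frac{\tau(t)}{G(r)}.
\end{equation}
Differentiating in $t$ gives $\Theta'(z(t,r))=\tau'(t)$. For fixed $t$, the values $z(t,r)$ fill an unbounded interval. Hence the analytic function $\Theta$ is affine. It is positive and increasing on $(0,\infty)$, so $\Theta(z)=C_1(z+a)$ with $C_1>0$ and $a\ge0$. Consequently
\[
P(s)=C_2\Big(\frac s{1+as}\Big)^{2-q},\qquad\varphi(s)=\frac s{P'(s)}=Cs^q(1+as)^{3-q}.
\]
Equation \eqref{eq:Theta} now says that $\alpha+aG$ is a constant $\sigma$. So $T_\mu=\sigma x-a\Phi+b$, and monotonicity gives $\sigma\ge aG(0)$. This proves $\M\subset\mathcal R_{q,a}$.

Conversely, let $\varphi$ have this form, with $C=1$ without loss of generality. Let $\mu_i=(S_i)_\#G$, where $S_i=\sigma_ix-a\Phi+b_i$ and $\sigma_i\ge aG(0)$. Put $b=\sum\lambda_ib_i$, and let $\sigma$ be the unique positive solution of
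\begin{equation}\label{eq:sigma}
\sigma-\gamma\sigma^{q-2}=\sum\lambda_i\sigma_i.
\end{equation}
Then $\sigma>aG(0)$. For $S=\sigma x-a\Phi+b$, the density $\rho=S_\#G$ is bounded, and
\[
\rho\circ S=\frac G{\sigma-aG},\qquad P(\rho\circ S)=\frac{(G/\sigma)^{2-q}}{2-q}.
\]
Differentiating the second identity and using \eqref{eq:sigma}, we obtain
\[
\gamma\,(\ln_\varphi\rho)'\circ S=-\gamma\sigma^{q-2}x=\sum\lambda_iS_i-S.
\]
The maps $\phi_i'=S_i\circ S^{-1}$ are nondecreasing and Lipschitz. With suitable additive constants, the function $\Xi$ of Lemma~\ref{lem:basic}(iv) therefore equals $\ln_\varphi\rho$ on $S(\Omega)$.

If $q\ge1$, then $S(\Omega)=\R$. If $q<1$, extend each $\phi_i'$ continuously by constants outside $S(\Omega)$. Then $\Xi$ decreases away from $S(\Omega)$ on both sides, so $\exp_\varphi\Xi=0$ there. In both cases $\rho=\exp_\varphi\Xi$ on $\R$, and $\rho\in\mathcal R_{q,a}$ is the barycenter.
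\end{proof}

\begin{remark}
Analyticity of $\varphi$ cannot be replaced by smoothness in the theorems as stated. If $\varphi$ is any smooth increasing function equal to $s$ on $(0,1]$, then the centred Gaussian measures with covariance $\sigma^2I$, $\sigma\ge1$, form a $\varphi$-invariant family by Lemma~\ref{lem:basic}(iv). Our proof also uses both large and small values of $\gamma$. It does not classify families that are invariant for only one value of $\gamma$.
\end{remark}

\end{document}
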